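# Lower bounds for entrywise second-order Poincaré inequalities on deep Gaussian neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order Poincaré inequalities control the distance of a Gaussian functional from normality through its gradient and Hessian. Vidotto's version needs only moments of individual entries, and it gives sharp rates in many applications. Bordino, Favaro and Fortini applied it to Gaussian neural networks (NNs) of width $n$ with two hidden layers, obtained the rate $n^{-1/4}$, and conjectured the rate $Ln^{-1/4}$ at depth $L$. We show that the conjecture is true in the width and false in the depth. For every fixed $L\ge2$ and every non-constant activation in their class, Vidotto's bound has exact order $n^{-1/4}$ in every orthonormal basis of the parameter space. No other entrywise inequality does better: we construct a functional whose entrywise moments are dominated by those of the NN, and whose distance from normality is of order $n^{-1/4}$. For linear NNs, Vidotto's bound has exact order $L^{7/4}n^{-1/4}$ in every basis. At $n=L^5$ this gives a central limit theorem that follows from Chatterjee's original inequality, but from no entrywise inequality in any basis.

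## 1. Introduction

Fix integers $d,n,L\geq 1$, scales $\sigma_w>0$ and $\sigma_b\ge0$, and take: i) an input $x\in\mathbb R^d$; ii) weights $W_0\in\mathbb R^{n\times d}$, $W_1,\dots,W_{L-1}\in\mathbb R^{n\times n}$ and $w\in\mathbb R^n$; iii) biases $b_0,\dots,b_{L-1}\in\mathbb R^n$ and $b\in\mathbb R$. The weights and biases together form a standard Gaussian vector $\theta\in\mathbb R^N$. Given an activation $\tau$, applied coordinatewise, the output $F$ of the Gaussian neural network (NN) of depth $L$ and width $n$ is defined by
$$
y_0=\sigma_wx,\qquad h_{l+1}=W_ly_l+\sigma_bb_l,\qquad y_{l+1}=\frac{\sigma_w}{\sqrt n}\,\tau(h_{l+1}),\qquad F=\langle w,y_L\rangle+\sigma_bb, \tag{1}
$$
where $l=0,\dots,L-1$.

For fixed $L$, the law of $F$ is asymptotically Gaussian as $n\to\infty$ (Neal, 1996; Matthews et al., 2018), and the corresponding quantitative central limit theorems (QCLTs) are now well understood. Basteri and Trevisan (2024) obtained the rate $n^{-1/2}$. Favaro et al. (2025) and Trevisan (2023) obtained the optimal rate $n^{-1}$. Higher-order corrections are in Celli (2026) and Nica and Ortmann (2026), and general architectures are treated in Agazzi et al. (2026).

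Those proofs use the recursive structure of the network. Bordino et al. (2024) proposed instead to regard $F$ only as a smooth function of $\theta$, and to apply the second-order Poincaré inequality of Vidotto (2020). This inequality adapts an idea of Last et al. (2016). It was designed to remove the loss incurred when the operator norm in the inequalities of Chatterjee (2009) and Nourdin et al. (2009) is estimated by a contraction norm, and for Breuer–Major functionals it improves the exponent from $1/4$ to $1/2$. Vidotto and Zheng (2025) give a functional version, with an application to shallow NNs.

Bordino et al. (2024) obtained the rate $n^{-1/2}$ for $L=1$, but only $n^{-1/4}$ for $L=2$. They conjectured that, for one input and general $L$, their bound is
$$
O(L\,n^{-1/4}). \tag{2}
$$
They also argued that the exponent $1/4$ is unavoidable when second-order Poincaré inequalities are applied directly to $F$. Their evidence is a computation for $\tau=\mathrm{id}$ and $L=2$, in the coordinates given by the weights. To our knowledge it is the only earlier result in this direction. It leaves open whether the loss comes from the coordinates, on which Vidotto's bound depends, from the particular inequality, or from the information that the inequality uses.

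### 1.1. Our contributions

Let $\mathcal V_e$ denote Vidotto's bound computed in an orthonormal basis $e$ of $\mathbb R^N$, and let $\mathcal C$ denote Chatterjee's operator-norm bound. We also consider the class of *entrywise bounds*, defined in Section 2. These are the inequalities that depend monotonically, and with polynomial growth, on the same moments as $\mathcal V_e$. Our results are as follows, uniformly in the basis.

| NN | Vidotto's bound | Any entrywise bound | Chatterjee's bound |
|---|---|---|---|
| Fixed $L\ge2$, general $\tau$ | $\asymp n^{-1/4}$ | $\gtrsim n^{-1/4}$ | $\lesssim n^{-1/2+\epsilon}$ |
| $\tau=\mathrm{id}$, $2\le L\le n$ | $\asymp (L^7/n)^{1/4}$ | $\gtrsim\min\{1,(L^5/n)^{1/4}\}$ | $\lesssim (L^4/n)^{1/2}$ |

The first row proves the width dependence in (2) at every depth, and shows that $n^{-1/4}$ is the best rate in the whole entrywise class. It also shows that this barrier does not apply to all second-order Poincaré inequalities.

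The second row disproves the depth dependence in (2), for Vidotto's bound and for every entrywise replacement of it. At $n=L^5$, Chatterjee's bound tends to zero, while Vidotto's tends to infinity in every basis.

We also give an NN with bounded activation whose distance from normality is $O(1/n)$ uniformly in $L$, while both $\mathcal V_e$ and $\mathcal C$ grow exponentially in $L$.

The main technical step is a lower bound on $\mathbb E\langle\nabla^2F\,u,\nabla^2F\,v\rangle^2$ for *all* directions $u,v\in\mathbb R^N$. It shows that no choice of directions can make the contributions of different layers cancel.

### 1.2. Organization of the paper

Section 2 recalls the inequalities, defines entrywise bounds, and gives a criterion for bounding them from below. Sections 3 and 4 treat fixed and growing depth, respectively. Section 5 discusses the scope of the results. All proofs are in the appendices.

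## 2. Preliminaries on entrywise second-order Poincaré inequalities

Throughout, $Z\sim\mathcal N(0,1)$. We write $d_M$, with $M\in\{TV,KS,W_1\}$, for the total variation, Kolmogorov–Smirnov or $1$-Wasserstein distance. The Euclidean norm is $|\cdot|$. The operator, Hilbert–Schmidt and Schatten norms are $\|\cdot\|_{op}$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{S_q}$. Derivatives are taken with respect to $\theta$: $\partial_u$ is a directional derivative and $D$ is a Jacobian. Positive constants $c,C$ may change from line to line.

For a $C^2$ function $G$ of $\theta$ and an orthonormal basis $e=(e_i)$ of $\mathbb R^N$, define the arrays
$$
A_{ij}(G)=\|\partial_{e_i}G\,\partial_{e_j}G\|_{L^2},\qquad B_{ij}(G)=\|\langle\nabla^2G\,e_i,\nabla^2G\,e_j\rangle\|_{L^2},
$$
and set
$$
\mathcal V_e(G)=\Big(\sum_{i,j}A_{ij}(G)B_{ij}(G)\Big)^{1/2},\qquad \mathcal C(G)=\big(\mathbb E|\nabla G|^4\;\mathbb E\|\nabla^2G\|_{op}^4\big)^{1/4}.
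$$

**Theorem 1 (Chatterjee, 2009; Vidotto, 2020).** *Let $G\in C^2$ have polynomially bounded derivatives, mean zero and variance one. Then $d_{TV}(G,Z)\le2\sqrt5\,\mathcal C(G)$, and $d_M(G,Z)\le4\,\mathcal V_e(G)$ for each $M$.*

The basis is arbitrary because the law of $\theta$ is rotation invariant. By the Cauchy–Schwarz inequality,
$$
\mathcal V_e(G)^4\le\sum_{i,j}A_{ij}(G)^2\,\sum_{i,j}B_{ij}(G)^2=\mathbb E|\nabla G|^4\;\mathbb E\|\nabla^2G\|_{S_4}^4. \tag{3}
$$
Up to a constant, the fourth root of the right-hand side is the contraction bound of Nourdin et al. (2009).

**Definition 2.** Fix $N$, a basis $e$ and a distance $d_M$. An *entrywise bound of degree $k\geq0$* is a function $\Phi(A,B)\ge 0$ of two non-negative $N\times N$ arrays such that:

i) $\Phi$ is non-decreasing in every entry;

ii) $\Phi(\lambda A,\lambda B)\le\lambda^k\Phi(A,B)$ for all $\lambda\ge1$;

iii) $d_M(G,Z)\le\Phi(A(G),B(G))$ for every smooth $G$ with mean zero, variance one, and bounded first and second derivatives.

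We abbreviate $\Phi(G)=\Phi(A(G),B(G))$. Vidotto's bound and the contraction bound have degree one. The definition allows $\Phi$ to be chosen separately for each NN and each basis.

**Proposition 3.** *Let $F\in C^2$ have polynomially bounded derivatives, mean zero, variance $\sigma^2>0$ and Hessian $H$. Suppose there are $\kappa>0$ and a positive semi-definite quadratic form $\nu^2$ on $\mathbb R^N$, with trace $t>0$, such that for all $u,v\in\mathbb R^N$*
$$
\|\partial_uF\,\partial_vF\|_{L^2}\ge\nu(u)\nu(v),\qquad\|\langle Hu,Hv\rangle\|_{L^2}\ge\kappa\,\nu(u)\nu(v). \tag{4}
$$
*Then the following hold in every orthonormal basis $e$, with an absolute constant $c_0>0$.*

*i) $\mathcal V_e(F)^2\ge\kappa t^2$.*

*ii) There is a $G$ as in Definition 2 iii), with a symmetric law, such that*
$$
A_{ij}(G)\le\tfrac4tA_{ij}(F),\qquad B_{ij}(G)\le B_{ij}(F),\qquad d_M(G,Z)\ge c_0\min\{1,\sqrt{\kappa t}\}
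$$
*for all $i,j$ and $M$.*

*iii) Every entrywise bound of degree $k$ satisfies $\Phi(F/\sigma)\ge c_0\lambda^{-k}\min\{1,\sqrt{\kappa t}\}$, where $\lambda=\max\{1,\sigma^2,4\sigma^2/t\}$.*

The proof is in Appendix A, and it gives two extensions without change. First, its estimates on the derivatives of $G$ are pointwise, so the $L^2$ norms in $A$ and $B$ may be replaced by $L^q$ norms with $q\ge2$. Second, the basis may be replaced by any family $(e_a)$ on a measure space with $\int e_ae_a^{T}\,\mathrm da=I$, sums becoming integrals. This covers every realization of $\theta$ by Wiener integrals on an $L^2$ space, which is the setting of Vidotto (2020).

## 3. Lower bounds for NNs of fixed depth

From now on $F$ is the output (1), $H=\nabla^2F$, $\sigma^2=\operatorname{Var}F$ and $\bar F=F/\sigma$. We use the class of activations of Bordino et al. (2024).

**Theorem 4.** *Let $L\ge2$ and $\sigma_w^2|x|^2+\sigma_b^2>0$. Let $\tau\in C^2(\mathbb R)$ be non-constant, with $\tau,\tau',\tau''$ polynomially bounded. There are $c,C,n_0>0$, depending only on $(\tau,L,x,\sigma_w,\sigma_b)$, such that the following hold for all $n\ge n_0$ and every orthonormal basis $e$.*

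*i) Vidotto's bound satisfies*
$$
c\,n^{-1/4}\le\mathcal V_e(\bar F)\le C\,n^{-1/4}.
$$

*ii) There is a smooth $G$, with a symmetric law and variance one, such that*
$$
A_{ij}(G)\le CA_{ij}(\bar F),\qquad B_{ij}(G)\le CB_{ij}(\bar F),\qquad d_M(G,Z)\ge c\,n^{-1/4}
$$
*for all $i,j$ and $M$. Every entrywise bound of degree $k$ satisfies $\Phi(\bar F)\ge c\,C^{-k}n^{-1/4}$.*

*iii) For every $\epsilon>0$, $\mathcal C(\bar F)=O(n^{-1/2+\epsilon})$.*

The proof is in Appendix C. The upper bound in i) comes from (3). Hence, on deep NNs, Vidotto's inequality improves on the contraction bound by at most a constant factor, whichever basis is used. Since $G$ in ii) is symmetric, knowing that $F$ is symmetric does not help either. The assumption $L\ge2$ is necessary, because for $L=1$ the coordinates of the weights give the rate $n^{-1/2}$.

Part iii) is included to locate the barrier; as a QCLT it is weaker than the known rate $n^{-1}$. It is a moment version, for polynomially growing activations, of the Hessian estimate of Liu et al. (2020). Limits of the spectral moments of the Hessian were studied by Jacot et al. (2020).

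For $\tau=\mathrm{id}$, $\sigma_b=0$ and $L=2$, the output lies in the third Wiener chaos and its fourth cumulant $\kappa_4$ has order $1/n$. Thus $\mathcal V_e\asymp\kappa_4^{1/4}$ in every basis, whereas the fourth moment bound of Nourdin and Peccati (2009) has order $\kappa_4^{1/2}$. This cannot happen in the second chaos, where diagonalizing the Hessian gives $\mathcal V_e\asymp\kappa_4^{1/2}$.

## 4. Lower bounds for NNs of growing depth

We first test (2) on the linear NN, scaled so that $\sigma=1$ at every depth.

**Theorem 5.** *Let $\tau=\mathrm{id}$, $\sigma_w=|x|=1$ and $\sigma_b=0$. There are absolute constants $c,C>0$ such that the following hold for all $n\ge16$, all $2\le L\le n$ and every orthonormal basis $e$.*

*i) Vidotto's bound satisfies*
$$
c\,L^{7/4}n^{-1/4}\le\mathcal V_e(F)\le C\,L^{7/4}n^{-1/4}.
$$

*ii) Every entrywise bound of degree $k$ satisfies $\Phi(F)\ge c\,C^{-k}\min\{1,L^{5/4}n^{-1/4}\}$.*

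*iii) $\mathcal C(F)\le CL^2n^{-1/2}$ and $d_M(F,Z)\le CL/n$.*

The proof is in Appendix D. By i), Vidotto's inequality proves asymptotic normality exactly when $L=o(n^{1/7})$, whereas (2) would allow $L=o(n^{1/4})$. Along $n=L^5$, for each fixed $k$,
$$
\mathcal C(F)\to0,\qquad\liminf_{L\to\infty}\,\inf_{e,\Phi}\Phi(F)>0,\qquad\inf_e\mathcal V_e(F)\to\infty .
$$

The same proof applies to $p$ orthonormal inputs. The outputs $F_1,\dots,F_p$ have identity covariance, and the multivariate bound of Vidotto (2020, Theorem 2.3) is
$$
2\sqrt p\,\Big(\sum_{r,s=1}^p\sum_{i,j}A_{ij}(F_r)B_{ij}(F_s)\Big)^{1/2}.
$$
Our $\nu$ and $\kappa$ do not depend on the input. By (4) and the Cauchy–Schwarz inequality, this bound therefore has exact order $p^{3/2}L^{7/4}n^{-1/4}$.

For nonlinear activations the loss in the depth can be exponential.

**Theorem 6.** *Let $\tau=\sin$, $\sigma_w=2$ and $\sigma_b=1$. There are absolute constants $c,C>0$ such that, for all $x$, all $n\ge24$, all $L\ge2$ and every orthonormal basis $e$,*
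$$
d_M(\bar F,Z)\le\frac Cn,\qquad\mathcal V_e(\bar F)\ge c\,\frac{(3/2)^{L/2}}{n^{1/4}},\qquad\mathcal C(\bar F)\ge c\,\frac{(3/2)^{L/2}}{n^{3/4}}.
$$
*Every entrywise bound of degree $k$ satisfies $\Phi(\bar F)\ge c\,C^{-k}\min\{1,(3/2)^{L/2}n^{-1/4}\}$.*

The proof is in Appendix E. The mechanism is the growth of gradients in the chaotic phase, described at infinite width by Schoenholz et al. (2017). Theorem 6 holds at finite width with no restriction on $L$. All the bounds considered here become uninformative at a depth of order $\log n$, although the output stays within $C/n$ of a Gaussian at every depth.

## 5. Discussion

The exponent $1/4$ has a simple informal explanation. In a deep NN, the block of $H^2$ indexed by the output weights has off-diagonal entries of size $n^{-3/2}$. Their signs are random, so this block has norm of order $n^{-1}$. Entrywise moments do not record the signs. If the signs were aligned, the norm would be $n^{-1/2}$, which corresponds to a Hessian eigenvalue $n^{-1/4}$. The functional $G$ of Proposition 3 realizes this alternative, and (4) shows that no deterministic basis excludes it.

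Our lower bounds concern inequalities applied to $F$ as a function of its Gaussian parameters, after any linear isometric change of variables. They do not cover arguments that first condition on a layer or change variables nonlinearly. We leave open whether some entrywise bound attains $(L^5/n)^{1/4}$ on linear NNs, and what the depth exponents are for nonlinear activations at critical initialization.

## Appendix A. Proof of Proposition 3

Put $\nu_i=\nu(e_i)$, so that $\sum_i\nu_i^2=t$ in every basis. By (4), $\mathcal V_e(F)^2\ge\kappa\sum_{i,j}\nu_i^2\nu_j^2=\kappa t^2$, which is i).

For ii), let $\psi(z)=\sin z-e^{-1/2}z$. This function is odd and $\mathbb E[Z\psi(Z)]=0$. Take $\varepsilon=\varepsilon_0\min\{1,\sqrt{\kappa t}\}$, where $\varepsilon_0\le1/2$ is a small absolute constant, and define
$$
g(z)=\frac{z+\varepsilon\psi(z)}{(1+\varepsilon^2\mathbb E\psi(Z)^2)^{1/2}},\qquad a=\frac1{\sqrt t}\sum_i\nu_ie_i,\qquad G=g(\langle a,\theta\rangle).
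$$
Since $|a|=1$, $G$ is symmetric with variance one. Also $0<g'\le2$ and $|g''|\le\varepsilon$. Hence, pointwise,
$$
|\partial_{e_i}G\,\partial_{e_j}G|\le\frac{4\nu_i\nu_j}t,\qquad|\langle\nabla^2G\,e_i,\nabla^2G\,e_j\rangle|\le\frac{\varepsilon^2\nu_i\nu_j}t\le\kappa\nu_i\nu_j .
$$
Together with (4), this proves the two comparisons.

The function $g$ is increasing, and $|g(z)-z-\varepsilon\psi(z)|\le C\varepsilon^2(1+|z|)$. Since the monotone coupling is optimal,
$$
d_{W_1}(G,Z)=\mathbb E|g(Z)-Z|\ge\varepsilon\,\mathbb E|\psi(Z)|-C\varepsilon^2 .
$$
Since $\psi(\pi)\neq0$, comparing the distribution functions at $g(\pi)$ gives
$$
d_{TV}(G,Z)\ge d_{KS}(G,Z)\ge|\mathbb P(Z\le\pi)-\mathbb P(Z\le g(\pi))|\ge c\varepsilon-C\varepsilon^2 .
$$
A small enough $\varepsilon_0$ proves ii).

Finally, $A(F)=\sigma^2A(F/\sigma)$ and $B(F)=\sigma^2B(F/\sigma)$. Definition 2 thus gives $d_M(G,Z)\le\Phi(G)\le\lambda^k\Phi(F/\sigma)$, which is iii). ∎

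## Appendix B. Auxiliary results

For vectors $a,a'$ write $a\odot a'=(aa'^T+a'a^T)/2$. Then $\|a\odot a'\|_{HS}^2=(|a|^2|a'|^2+\langle a,a'\rangle^2)/2\ge|a|^2|a'|^2/2$.

**Lemma 7.** *i) Let $X$ have i.i.d. coordinates with finite fourth moment, and put*
$$
\mu=\min\Big\{2(\operatorname{Var}X_1)^2,\ \min_{r,s\in\mathbb R}\mathbb E(X_1^2-rX_1-s)^2\Big\}.
$$
*If $Q$ is symmetric and $P(X)-X^TQX$ is affine, then $\mathbb EP(X)^2\ge\mu\|Q\|_{HS}^2$. For standard Gaussian $X$, $\mu=2$.*

*ii) If $w$ is standard Gaussian and $P(w)-\langle a,w\rangle\langle a',w\rangle$ is affine, then $\mathbb EP(w)^2\ge\frac23P(0)^2$.*

*Proof.* i) Let $\tilde X_i=X_i-\mathbb EX_i$, and let $Y_i$ be $X_i^2$ minus its $L^2$ projection on the span of $1$ and $X_i$. Then $P$ equals $2\sum_{i<j}Q_{ij}\tilde X_i\tilde X_j+\sum_iQ_{ii}Y_i$ plus an affine function. All these terms are mutually orthogonal, and the bound follows.

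ii) Put $r=\langle a,a'\rangle$. The mean of $P$ is $P(0)+r$, and its variance is at least $|a|^2|a'|^2+r^2\ge2r^2$. Finally, $(P(0)+r)^2+2r^2\ge\frac23P(0)^2$. ∎

The next bound is due to Favaro et al. (2025). We include a short proof.

**Lemma 8.** *If $K\ge0$ is independent of $Z$ and $\mathbb EK=1$, then $d_M(\sqrt KZ,Z)\le C\operatorname{Var}K$.*

*Proof.* Let $f$ be an indicator function, or a $1$-Lipschitz function with $f(0)=0$, and put $g(s)=\mathbb Ef(\sqrt sZ)$. Then $|g(s)|\le1+\sqrt s$. Differentiating the Gaussian density gives $|g'(1)|\le C$ and $|g''|\le C$ on $[1/2,\infty)$. Hence $|g(s)-g(1)-g'(1)(s-1)|\le C(s-1)^2$ for all $s\ge0$. Set $s=K$ and take expectations. ∎

**The tangent kernel.** Let $\mathcal F_l$ be generated by $(W_j,b_j)_{j<l}$, and define
$$
s_l^2=|y_l|^2+\sigma_b^2,\qquad\Delta_l=\sigma_w\operatorname{diag}\tau'(h_l),\qquad\Theta_l=n\,Dy_l\,(Dy_l)^T,\qquad\chi(s)=\sigma_w^2\,\mathbb E\tau'(sZ)^2 .
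$$
Given $\mathcal F_l$, the coordinates of $h_{l+1}$ are i.i.d. $\mathcal N(0,s_l^2)$. Given $\mathcal F_L$, the output is $\mathcal N(0,s_L^2)$. The chain rule gives the finite-width form of the recursion of Jacot et al. (2018):
$$
\Theta_0=0,\qquad\Theta_{l+1}=\Delta_{l+1}\big(s_l^2I+n^{-1}W_l\Theta_lW_l^T\big)\Delta_{l+1}. \tag{5}
$$

**Conditioning along two directions.** Fix $u,v\in\mathbb R^N$. We denote the components of $u$ along $W_l$, $b_l$, $w$ and $b$ by $U_l$, $u^{b_l}$, $u^w$ and $u^b$. We use Gaussian conditioning as in Bolthausen (2014), applied to the forward pass and its two directional derivatives.

For $l\ge1$, let $\Pi_l$ be the orthogonal projection onto $\{y_l,\partial_uy_l,\partial_vy_l\}^\perp$. It is $\mathcal F_l$-measurable and has rank at least $n-3$. Set $\Pi_0=0$. Let $\mathcal G_l$ be generated by $\mathcal F_l$, $b_l$ and $W_l(I-\Pi_l)$. We use two facts.

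- Given $\mathcal G_l$, the rows of $W_l\Pi_l$ are i.i.d. $\mathcal N(0,\Pi_l)$.
- The vectors $h_{l+1}$, $\partial_uh_{l+1}=W_l\partial_uy_l+U_ly_l+\sigma_bu^{b_l}$ and $\partial_vh_{l+1}$ are $\mathcal G_l$-measurable. Hence so are $\Delta_{l+1}$ and $\Pi_{l+1}$.

The first fact implies $\mathbb E[W_l\Theta_lW_l^T\mid\mathcal G_l]\succeq\operatorname{tr}(\Pi_l\Theta_l)I$. With (5) and the second fact, we get
$$
\mathbb E[\operatorname{tr}(\Pi_{l+1}\Theta_{l+1})\mid\mathcal G_l]\ge\big(\operatorname{tr}\Delta_{l+1}^2-3\|\Delta_{l+1}\|_{op}^2\big)\big(s_l^2+n^{-1}\operatorname{tr}(\Pi_l\Theta_l)\big). \tag{6}
$$
We write $T_l=\mathbb E\operatorname{tr}(\Pi_l\Theta_l)$ and $\Lambda_l=\mathbb E\|\Pi_l\Theta_l\Pi_l\|_{HS}^2$.

## Appendix C. Proof of Theorem 4

### C.1. Lower bounds in all directions

Let $\mu(s)$ be the constant of Lemma 7 i) for $X_1=\sigma_w\tau(sZ)$. For $s>0$ the support of $\tau(sZ)$ is a non-degenerate interval, and $\tau'$ is continuous and not identically zero. Therefore $\mu$ and $\chi$ are positive and continuous on $(0,\infty)$.

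**Lemma 9.** *For $L\ge2$ and all $u,v\in\mathbb R^N$,*
$$
\mathbb E(\partial_uF\,\partial_vF)^2\ge\frac{|u^w|^2|v^w|^2}{3n^2}\,\mathbb E\mu(s_{L-1}), \tag{7}
$$
$$
\mathbb E\langle Hu,Hv\rangle^2\ge\frac{2|u^w|^2|v^w|^2}{3n^4}\,\mathbb E\big[\chi(s_{L-1})^2\,\|\Pi_{L-1}\Theta_{L-1}\Pi_{L-1}\|_{HS}^2\big]. \tag{8}
$$

*Proof.* In this proof $h_i$ denotes the $i$-th coordinate of $h_L$. We have
$$
\partial_uF=\frac{\sigma_w}{\sqrt n}\sum_{i=1}^n\big[u^w_i\tau(h_i)+w_i\tau'(h_i)\,\partial_uh_i\big]+\sigma_bu^b. \tag{9}
$$
This is affine in $w$. By Lemma 7 ii), the left-hand side of (7) is at least $\frac23\mathbb EP^2$, where
$$
P=(\langle u^w,y_L\rangle+\sigma_bu^b)(\langle v^w,y_L\rangle+\sigma_bv^b).
$$
Given $\mathcal F_{L-1}$, $P$ is a quadratic polynomial in the i.i.d. variables $\sigma_w\tau(h_i)$, with matrix $n^{-1}u^w\odot v^w$. Lemma 7 i) gives (7).

For (8), drop the index $L-1$ from $y,\Pi,\Theta,\mathcal F,\mathcal G$. Put $K=Dy$ and $K_u=D\partial_uy$. Let $r_i$ be the $i$-th row of $W_{L-1}$, viewed as a column, and let $z_i=\Pi r_i$. The vectors $\nabla h_i-K^Tr_i$ and $\nabla\partial_uh_i-K_u^Tr_i$ are $\mathcal F$-measurable. Differentiating (9) therefore gives
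$$
Hu=R_u+\frac1{\sqrt n}\sum_{i=1}^n\big(\alpha_{u,i}K+w_iM_{u,i}\big)^Tz_i .
$$
Here $R_u$ is measurable with respect to $\mathcal G$ and $w$, while
$$
\alpha_u=\Delta_Lu^w,\qquad M_{u,i}=\sigma_w\big[\tau''(h_i)(\partial_uh_i)K+\tau'(h_i)K_u\big]
$$
are $\mathcal G$-measurable.

Given $\mathcal G$ and $w$, the scalar product $\langle Hu,Hv\rangle$ is thus a quadratic polynomial in $(z_1,\dots,z_n)$, which is a standard Gaussian vector in $(\operatorname{range}\Pi)^n$. Its matrix $Q(w)$ is the symmetric part of the matrix with blocks
$$
\frac1n\,\Pi\,(\alpha_{u,i}K+w_iM_{u,i})(\alpha_{v,j}K+w_jM_{v,j})^T\,\Pi .
$$
Each entry of the $(i,j)$ block of $Q(w)$ is an affine function of $w$ plus a multiple of $w_iw_j$. Since $KK^T=\Theta/n$,
$$
Q(0)=n^{-2}(\alpha_u\odot\alpha_v)\otimes\Pi\Theta\Pi .
$$
Apply Lemma 7 i) in $z$, and then Lemma 7 ii) in $w$ to each entry of $Q(w)$. This yields
$$
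\mathbb E[\langle Hu,Hv\rangle^2\mid\mathcal G]\ge\frac43\|Q(0)\|_{HS}^2\ge\frac2{3n^4}|\alpha_u|^2|\alpha_v|^2\|\Pi\Theta\Pi\|_{HS}^2 .
$$
Given $\mathcal F$, the diagonal entries of $\Delta_L^2$ are i.i.d. with mean $\chi(s_{L-1})$. Hence $\mathbb E[|\alpha_u|^2|\alpha_v|^2\mid\mathcal F]\ge\chi(s_{L-1})^2|u^w|^2|v^w|^2$, and (8) follows. ∎

By induction on $l$ and the conditional Chebyshev inequality, each $s_l$ converges in probability to a constant $s_l^\infty>0$. In the same way $n^{-1}\operatorname{tr}\Delta_l^2\to\chi(s^\infty_{l-1})>0$ in probability. Also $\|\Delta_l\|_{op}^2\le(\operatorname{tr}\Delta_l^4)^{1/2}=O_{\mathbb P}(\sqrt n)$.

By (5), $\Theta_{L-1}\succeq s_{L-2}^2\Delta_{L-1}^2$. Therefore
$$
\frac{\|\Pi_{L-1}\Theta_{L-1}\Pi_{L-1}\|_{HS}}{\sqrt n}\ge\frac{\operatorname{tr}(\Pi_{L-1}\Theta_{L-1})}n\ge s_{L-2}^2\,\frac{\operatorname{tr}\Delta_{L-1}^2-3\|\Delta_{L-1}\|_{op}^2}n .
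$$
The right-hand side does not depend on $u,v$, and it converges in probability to a positive constant. So for $n\ge n_0$, Lemma 9 gives (4) with
$$
\nu(u)=c_1n^{-1/2}|u^w|,\qquad t=c_1^2,\qquad\kappa=c_2n^{-1/2}. \tag{10}
$$

### C.2. Upper bounds

**Lemma 10.** *For fixed $L$ and each $q\ge2$, the moments $\mathbb E|y_L|^q$ and $\mathbb E|\nabla F|^q$ are bounded in $n$, and $\mathbb E\|H\|_{S_q}^q\le C_qn^{1-q/2}$.*

Coordinatewise moment bounds of the kind used below appear, for smooth nonlinearities, in Golikov and Yang (2022). The following argument needs only $\tau\in C^2$.

*Proof.* Consider sequences, indexed by $n$, of $C^1$ maps $\xi:\mathbb R^N\to\mathbb R^n$ with polynomially bounded Jacobian. Call such a sequence *regular* if, for every $q\ge2$,
$$
\sup_n\frac1n\,\mathbb E\Big[\sum_i|\xi_i|^q+\|D\xi\|_{S_q}^q\Big]<\infty .
$$
The vectors $h_1$, $b_l$ and $w$ are regular. Two operations preserve regularity.

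(a) Let $\xi,\xi'$ be regular, and let $\phi\in C^1(\mathbb R^2)$ have polynomially bounded gradient. Then $\phi(\xi,\xi')$, taken coordinatewise, is regular. Indeed, its Jacobian is $\operatorname{diag}(\partial_1\phi)D\xi+\operatorname{diag}(\partial_2\phi)D\xi'$. It suffices to use $\|XY\|_{S_q}\le\|X\|_{S_{2q}}\|Y\|_{S_{2q}}$ and the Cauchy–Schwarz inequality.

(b) Let $\xi$ be regular and $W\in\{W_l,W_l^T\}$ with $1\le l<L$. If the coordinates of $\zeta=W\xi/\sqrt n$ are identically distributed, then $\zeta$ is regular. Indeed, $D\zeta$ is the sum of $n^{-1/2}WD\xi$ and an operator whose $n$ singular values equal $|\xi|/\sqrt n$. All moments of $\|W\|_{op}/\sqrt n$ are bounded, so $\mathbb E\|D\zeta\|_{S_q}^q\le C_qn$ and $|\mathbb E\zeta_i|^2\le\mathbb E|\zeta|^2/n\le C$. The inequality of Pisier (1986) states that $\mathbb E|f(\theta)-\mathbb Ef(\theta)|^q\le C_q\mathbb E|\nabla f(\theta)|^q$, with $C_q$ independent of the dimension. It gives
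$$
\sum_i\mathbb E|\zeta_i-\mathbb E\zeta_i|^q\le C_q\,\mathbb E\sum_i|\nabla\zeta_i|^q\le C_q\,\mathbb E\|D\zeta\|_{S_q}^q .
$$
The last step is Jensen's inequality for the diagonal entries $|\nabla\zeta_i|^2$ of $D\zeta(D\zeta)^T$.

Let $\delta_l=\partial F/\partial h_l$, so that
$$
\delta_L=n^{-1/2}\Delta_Lw,\qquad\delta_l=n^{-1/2}\Delta_lW_l^T\delta_{l+1}. \tag{11}
$$
Relabelling the neurons of a layer preserves the law of $\theta$. Hence $W_ly_l$ and $W_l^T\delta_{l+1}$ each have identically distributed coordinates. Forward induction with (a) and (b) shows that $h_l$ and $\sqrt n\,y_l$ are regular for $l\geq1$. Backward induction then shows that $\sqrt n\,\delta_l$ is regular.

The blocks of $\nabla F$ are $\delta_{l+1}y_l^T$ and $\sigma_b\delta_{l+1}$ for $0\le l<L$, together with $y_L$ and $\sigma_b$. Their norms have bounded moments. The Jacobian of $\delta_{l+1}y_l^T$ has $S_q$ norm at most
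$$
|y_l|\,\|D\delta_{l+1}\|_{S_q}+|\delta_{l+1}|\,\|Dy_l\|_{S_q}.
$$
The Jacobians in this sum have rank at most $n$, so they satisfy $\mathbb E\|\cdot\|_{S_q}^{2q}\le n\,\mathbb E\|\cdot\|_{S_{2q}}^{2q}\le C_qn^{2-q}$. By the Cauchy–Schwarz inequality, the $q$-th moment of the sum is at most $C_qn^{1-q/2}$. The other blocks satisfy the same bound directly. Summing over the blocks completes the proof. ∎

### C.3. Conclusion

The variance $\sigma^2=\mathbb Es_L^2$ is bounded above by Lemma 10, and bounded below for large $n$ because $s_L\to s_L^\infty>0$. Proposition 3 and (10) give ii) and the lower bound in i). Inequality (3) and Lemma 10 with $q=4$ give the upper bound in i). For $q\geq4$, we have $(\mathbb E\|H\|_{op}^4)^{1/4}\le(\mathbb E\|H\|_{S_q}^q)^{1/q}\le C_qn^{1/q-1/2}$, and taking $q$ large gives iii). ∎

## Appendix D. Proof of Theorem 5

Here $\Delta_l=I$. Set $W_L=w^T$, $U_L=(u^w)^T$ and $\delta_{L+1}=1$. By (1) and (11),
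$$
y_{l+1}=n^{-1/2}W_ly_l\quad(l<L),\qquad\delta_l=n^{-1/2}W_l^T\delta_{l+1}\quad(l\ge1),\qquad F=\langle\delta_{l+1},W_ly_l\rangle\quad(0\le l\le L).
$$
The variables $|y_l|^2$ and $|\delta_{l+1}|^2$ are independent. They are products of $l$ and $L-l$ independent copies of $\chi_n^2/n$, respectively. Their means equal one, and their second moments lie in $[1,e^2]$ because $L\le n$.

Put $\rho=1-3/n$. Since $n\geq 16$, we have $\rho^L\ge(13/16)^{16}$. We cut the NN at layer $m=\lfloor L/2\rfloor$. For $m<l\le L$, let $\Pi_l'$ be the orthogonal projection onto $\delta_l^\perp$, and define
$$
\eta_l(u)=\Pi'_l\,\partial_u\delta_l,\qquad\Gamma(u,v)=\mathbb E\big[|\eta_{m+1}(u)|^2|\eta_{m+1}(v)|^2\big].
$$

### D.1. Separating the two halves

We claim that
$$
\mathbb E(\partial_uF\,\partial_vF)^2\ge\Gamma(u,v),\qquad\mathbb E\langle Hu,Hv\rangle^2\ge n^{-2}\Lambda_m\,\Gamma(u,v). \tag{12}
$$
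Drop the index $m$ from $W,U,y,\Pi,\Theta$ and the index $m+1$ from $\delta,\Pi',\eta$. Then
$$
\partial_uF=\langle\partial_u\delta,Wy\rangle+\langle\delta,Uy\rangle+\langle\delta,W\partial_uy\rangle. \tag{13}
$$
We condition throughout on all layers other than $W$.

Given also $(I-\Pi')W$, the expression (13) is $\langle\eta(u),\Pi'Wy\rangle$ plus a constant, and $\Pi'Wy\sim\mathcal N(0,|y|^2\Pi')$. By Lemma 7 i), the conditional second moment of $\partial_uF\,\partial_vF$ is at least $|y|^4|\eta(u)|^2|\eta(v)|^2$.

For the Hessian, put $\Xi=\Pi'W\Pi$ and condition instead on $W-\Xi$. The gradient of (13) involves $W$ only through $Wy$, $W\partial_uy$, $W^T\delta$ and the term $(Dy)^TW^T\partial_u\delta$. The first three do not depend on $\Xi$. Hence $Hu$ is $(Dy)^T\Xi^T\eta(u)$ plus a constant vector, and likewise for $v$. So $\langle Hu,Hv\rangle$ is a quadratic polynomial in $\Xi$, with matrix $n^{-1}(\eta(u)\odot\eta(v))\otimes\Pi\Theta\Pi$. By Lemma 7 i), its conditional second moment is at least
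$$
n^{-2}|\eta(u)|^2|\eta(v)|^2\,\|\Pi\Theta\Pi\|_{HS}^2 .
$$
The vectors $\eta$ depend only on the layers above $m$, while $y,\Pi,\Theta$ depend only on those below. Taking expectations proves (12).

### D.2. The layers below the cut

We show that $\Lambda_m\ge cnm^3$. By (6), $T_{l+1}\ge\rho(n+T_l)$, so $T_l\ge\rho^lnl\ge cnl$.

By (5), $\Pi_{l+1}\Theta_{l+1}\Pi_{l+1}$ is a sum of two positive semi-definite matrices. Hence
$$
\|\Pi_{l+1}\Theta_{l+1}\Pi_{l+1}\|_{HS}^2\ge r|y_l|^4+n^{-2}f(W_l),\qquad f(X)=\|\Pi_{l+1}X\Theta_l^{1/2}\|_{S_4}^4,
$$
where $r=\operatorname{rank}\Pi_{l+1}\ge\rho n$.

Given $\mathcal G_l$, the function $f$ is deterministic, convex and even, and $W_l$ is the symmetric random matrix variable $W_l\Pi_l\overset{d}{=}-W_l\Pi_l$ plus a constant. Removing the constant can only decrease the conditional mean of $f$. Let $\tilde\Theta=\Pi_l\Theta_l\Pi_l$, and let $g_1,\dots,g_r$ be independent standard Gaussian vectors. Then
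$$
\mathbb E[f(W_l)\mid\mathcal G_l]\ge\sum_{i,j=1}^r\mathbb E_g(g_i^T\tilde\Theta g_j)^2=r(r+1)\|\tilde\Theta\|_{HS}^2+r(\operatorname{tr}\tilde\Theta)^2 .
$$
It follows that
$$
\Lambda_{l+1}\ge\rho n+\rho^2\Lambda_l+\rho\,T_l^2/n .
$$
Iterating gives
$$
\Lambda_m\ge cn\sum_{l=0}^{m-1}(1+l^2)\ge cnm^3. \tag{14}
$$

### D.3. The layers above the cut

Let $n_j$ be the number of rows of $W_j$, so that $n_j=n$ for $j<L$ and $n_L=1$. Put $\omega_j(u)=\|U_j\|_{HS}^2/(nn_j)$, a quadratic form with trace one. We show that
$$
\Gamma(u,v)\ge c\sum_{j>m}\omega_j(u)\sum_{k>m}\omega_k(v). \tag{15}
$$

Define $a_l(u)=n^{-1/2}\Pi_l'U_l^T\delta_{l+1}$. Since $\Pi_l'W_l^T\delta_{l+1}=0$, we have
$$
\eta_L(u)=a_L(u),\qquad\eta_l(u)=n^{-1/2}\Pi_l'W_l^T\eta_{l+1}(u)+a_l(u)\quad(m<l<L).
$$
Let $\mathcal B$ be generated by $\delta_{m+1},\dots,\delta_L$. The vectors $a_l$ are $\mathcal B$-measurable. Given $\mathcal B$, the matrices $W_l^T\Pi'_{l+1}$, $m<l<L$, are independent and have i.i.d. $\mathcal N(0,\Pi'_{l+1})$ rows.

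Condition on $\mathcal B$ and on the layers above $l$. Abbreviate $\eta=\eta_{l+1}(u)$, $\eta'=\eta_{l+1}(v)$, $a=a_l(u)$ and $a'=a_l(v)$. Then $\eta_l(u)$ and $\eta_l(v)$ are jointly Gaussian in $\delta_l^\perp$, with means $a,a'$ and cross-covariance $n^{-1}\langle\eta,\eta'\rangle\Pi'_l$. The conditional mean of $|\eta_l(u)|^2$ is $(1-1/n)|\eta|^2+|a|^2$, and similarly for $v$. The conditional covariance of the two squared norms is
$$
\frac{2(n-1)}{n^2}\langle\eta,\eta'\rangle^2+\frac4n\langle\eta,\eta'\rangle\langle a,a'\rangle\ge-\frac2n\big(|\eta|^2|a'|^2+|\eta'|^2|a|^2\big).
$$
So the conditional mean of $|\eta_l(u)|^2|\eta_l(v)|^2$ is at least $(\rho|\eta|^2+|a|^2)(\rho|\eta'|^2+|a'|^2)$.

Put $\Sigma_l(u)=\sum_{j\ge l}\rho^{j-l}|a_j(u)|^2$. Downward induction on $l$ now gives $\mathbb E[|\eta_l(u)|^2\mid\mathcal B]\ge\Sigma_l(u)$, the same for $v$, and
$$
\mathbb E\big[|\eta_l(u)|^2|\eta_l(v)|^2\mid\mathcal B\big]\ge\Sigma_l(u)\Sigma_l(v).
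$$
For (15), it therefore suffices to prove
$$
\mathbb E\big[|a_j(u)|^2|a_k(v)|^2\big]\ge c\,\omega_j(u)\,\omega_k(v),\qquad m<j,k\le L. \tag{16}
$$

The directions $\hat\delta_j=\delta_j/|\delta_j|$, $j\le L$, are i.i.d. uniform on the sphere and independent of the lengths. Also $\mathbb E[|\delta_{j+1}|^2|\delta_{k+1}|^2]\ge1$. We claim that, for an absolute constant $c>0$,
$$
\mathbb P\big(n^{-1}|\Pi_j'U_j^T\hat\delta_{j+1}|^2\ge c\,\omega_j(u)\big)\ge\tfrac34. \tag{17}
$$
Two such events intersect with probability at least $1/2$, so (17) implies (16).

To prove (17), note that $\mathbb P(|\Pi_j'\xi|^2<|\xi|^2/2)\le2/n\le1/8$ for every fixed $\xi$, by Markov's inequality. This settles $j=L$. For $j<L$, assume $U_j\neq0$ and write $\hat\delta_{j+1}=g/|g|$, with $g$ standard Gaussian and independent of $\hat\delta_j$. Then $\mathbb P(|g|^2>16n)\le1/16$. The variable $Y=|U_j^Tg|^2/\|U_j\|_{HS}^2$ is a convex combination of independent $\chi_1^2$ variables, so $\mathbb Ee^{-sY}\le(1+2s)^{-1/2}$ for $s>0$. Taking $s=1/(2\epsilon)$ gives $\mathbb P(Y<\epsilon)\le\sqrt{e\epsilon}$, which equals $1/16$ for $\epsilon=1/(256e)$. A union bound over the three events proves (17).

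### D.4. The lower bounds

By (12), (14) and (15), condition (4) holds with
$$
\nu(u)^2=c_1\sum_{j>m}\omega_j(u),\qquad t=c_1(L-m)\ge c_1L/2,\qquad\kappa=c_2L^{3/2}n^{-1/2}.
$$
Thus $\kappa t^2\ge cL^{7/2}n^{-1/2}$ and $\kappa t\ge cL^{5/2}n^{-1/2}$. Since $\sigma=1$, Proposition 3 gives ii) and the lower bound in i).

### D.5. The upper bounds

Since $|\nabla F|^2=\sum_{l=0}^L|\delta_{l+1}|^2|y_l|^2$, we have $\mathbb E|\nabla F|^4\le CL^2$.

Split $H$ into blocks $H_{lk}$ according to the layers $W_0,\dots,W_L$. The diagonal blocks vanish. For $k<l$, the block $H_{lk}$ is the bilinear form
$$
(U,V)\mapsto n^{-1/2}\langle U^T\delta_{l+1},\,JVy_k\rangle,\qquad J=n^{-(l-k-1)/2}\,W_{l-1}\cdots W_{k+1},
$$
where $J=I$ if $l=k+1$. Its non-zero singular values are those of $J$ multiplied by $n^{-1/2}|\delta_{l+1}||y_k|$. The factors $J$, $\delta_{l+1}$ and $y_k$ are independent.

Let $g$ be an independent standard Gaussian vector. Then $|Jg|^2/n$ is a product of at most $L$ independent copies of $\chi^2_n/n$. For an integer $q\geq1$, each has $q$-th moment $\prod_{i<q}(1+2i/n)\le e^{q^2/n}$. Projecting $g$ on a top right singular vector of $J$ gives
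$$
(q/e)^q\,\mathbb E\|J\|_{op}^{2q}\le(2q-1)!!\;\mathbb E\|J\|_{op}^{2q}\le\mathbb E|Jg|^{2q}\le n^qe^{Lq^2/n}.
$$
The choice $q=\lceil2n/L\rceil\in[2,3n/L]$ yields $\mathbb E\|J\|_{op}^4\le CL^2$. The norm of each column of $J$ has fourth moment at most $e^2$, so $\mathbb E\|J\|_{HS}^4\le e^2n^2$. Hence $\mathbb E\|J\|_{S_4}^4\le\mathbb E[\|J\|_{op}^2\|J\|_{HS}^2]\le CnL$. We conclude that
$$
\mathbb E\|H_{lk}\|_{S_4}^4\le CL/n,\qquad\mathbb E\|H_{lk}\|_{op}^4\le CL^2/n^2 .
$$

Now $\operatorname{tr}H^4$ is a sum of $(L+1)^4$ traces of products of four blocks. Hölder's inequality gives $\mathbb E\|H\|_{S_4}^4\le CL^5/n$, and then (3) gives $\mathcal V_e(F)^4\le CL^7/n$.

Similarly, $\|H\|_{op}^2\le\sum_{l,k}\|H_{lk}\|_{op}^2$ gives $\mathbb E\|H\|_{op}^4\le CL^6/n^2$, so $\mathcal C(F)^4\le CL^8/n^2$.

Finally, $\operatorname{Var}s_L^2=(1+2/n)^L-1\le CL/n$. Lemma 8 gives $d_M(F,Z)\le CL/n$. ∎

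## Appendix E. Proof of Theorem 6

Here $s_0^2\ge1$, and $s_l^2\in[1,5]$ for $l\ge1$. In particular $\sigma^2\in[1,5]$.

Given $\mathcal F_l$, the variable $s_{l+1}^2=1+\frac4n\sum_i\sin^2h_{l+1,i}$ has mean $3-2e^{-2s_l^2}$ and variance at most $4/n$. The map $z\mapsto3-2e^{-2z}$ has Lipschitz constant $4e^{-2}<3^{-1/2}$ on $[1,\infty)$. Hence
$$
\operatorname{Var}s_{l+1}^2\le\frac4n+\frac13\operatorname{Var}s_l^2 .
$$
So $\operatorname{Var}s_L^2\le6/n$ for every $L$, and Lemma 8 gives $d_M(\bar F,Z)\le C/n$.

Next, $\chi(s)=2(1+e^{-2s^2})\ge2$ and $\|\Delta_l\|_{op}^2\le4$. Condition (6) on $\mathcal F_l$ and take expectations. For $n\ge24$ this gives
$$
T_{l+1}\ge(2n-12)(1+T_l/n)\ge\tfrac32(n+T_l).
$$
Therefore $\Lambda_{L-1}\ge T_{L-1}^2/n\ge n(3/2)^{2(L-1)}$.

The function $\mu$ is bounded away from zero on $[1,\sqrt5]$. Lemma 9 thus gives (4) with
$$
\nu(u)=c_1n^{-1/2}|u^w|,\qquad t=c_1^2,\qquad\kappa=c_2(3/2)^Ln^{-1/2},
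$$
where $c_1$ and $c_2$ are absolute. Proposition 3 gives the bounds on $\mathcal V_e$ and $\Phi$.

For $\mathcal C$, take a unit vector $u$ supported on the coordinates of $w$. By (4) with $v=u$,
$$
\mathbb E\|H\|_{op}^4\ge\mathbb E|Hu|^4\ge\kappa^2\nu(u)^4\ge c\,(3/2)^{2L}n^{-3}.
$$
Since $|\nabla F|\ge\sigma_b=1$, the bound on $\mathcal C(\bar F)$ follows. ∎
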